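\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\kw}[1]{\mathtt{#1}}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\ret}{\kw{ret}\;}
\newcommand{\sync}{\kw{sync}\;}
\newcommand{\tid}[1]{\kw{tid}[#1]}
\newcommand{\cmd}[2]{\kw{cmd}[#1]\{#2\}}
\newcommand{\spawn}[3]{\kw{spawn}[#1;#2]\{#3\}}
\newcommand{\tm}{\mathrm{time}}
\newcommand{\rel}{\mathrm{rel}}
\newcommand{\nm}{\mathrm{names}}
\newcommand{\dom}{\mathrm{dom}\,}

\title{Competitive Parallelism in Hindsight:\\
A Short Proof of the Response-Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muller, Acar and Harper introduced $\lambda^4$, a functional calculus of
threads with partially ordered priorities. Their main theorem concerns a
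terminating execution of a closed, well-typed program, scheduled promptly on
$P$ processors. It bounds the response time by $W/P+S$, where $W$ and $S$ are
a work and a span in a graph given by their cost semantics, and $W$ leaves out
all work of lower priority.

We give a shorter proof. We take the graph to be the trace of the execution,
and attach to each thread the set of steps and thread names in its causal
past. One invariant on these sets shows both that the trace is well-formed and
that the cost semantics derives it. Graham's chain argument then gives the
bound. The proof needs no strong well-formedness, no compatibility predicates,
no cost semantics for thread pools and no progress theorem.
\end{abstract}

\section{Introduction}

Programs that combine heavy computation with interaction use threads for two
purposes. Some threads exist to finish a large job sooner, and others exist to
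answer a request quickly. Priorities tell the scheduler which is which. They
help only if an urgent thread is never left waiting for work that the
scheduler has been told to postpone.

Muller, Acar and Harper~\cite{MAH18} obtain such a guarantee from types. In
their calculus $\lambda^4$, a thread may sync only on threads of equal or
higher priority. A cost semantics evaluates a program to a graph of unit-time
operations. Their main result comes in two forms.\footnote{Numbered references
to~\cite{MAH18} follow the arXiv version.}
\begin{itemize}
\item For \emph{graphs} (their Theorem~4): in a prompt schedule of a
  well-formed graph on $P$ processors, a thread $a$ has response time at most
  $W_a/P+S_a$. Here $W_a$ counts the operations that can overlap with $a$ and
  are not of lower priority, and $S_a$ is the length of the critical path of
  $a$.
\item For \emph{programs} (their Theorem~5): given a terminating prompt
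  execution of a closed, well-typed program, the cost semantics derives a
  graph for which the same bound holds of the initial thread in that
  execution.
\end{itemize}

The first form has a short proof, and almost all of the effort goes into the
second. The original argument rests on substitution, progress, preservation
and nine further lemmas. To show that cost graphs are well-formed, it
introduces \emph{strong} well-formedness and two \emph{compatibility}
predicates, and carries an auxiliary graph through the induction. To relate
cost graphs to executions, it extends the cost semantics to thread pools and
tracks the graph of the whole pool across parallel transitions. Later
work~\cite{MSG20,MSK23} lets the transition system itself emit the graph. This
changes the cost semantics that the theorem refers to, and well-formedness
must still be proved.

In this paper we keep the original cost semantics and prove both forms. As in
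that later work, we read the graph off the execution. The new step is a single
invariant, proved by inspecting the three kinds of step that a thread can
take. It says that \emph{a thread that knows the name of $c$ already has in
its past everything that $c$ had at birth}. Both halves of the original
argument reduce to this fact.

The paper contains the following.
\begin{itemize}
\item A proof of the bound for well-formed graphs by Graham's chain
  argument~\cite{Gra66} (Theorem~\ref{thm:dag}).
\item The invariant (Lemma~\ref{lem:hist}), with a two-line deduction that
  traces of well-typed programs are well-formed.
\item A proof from the same invariant that the cost semantics derives the
  trace of every terminating execution of such a program
  (Lemma~\ref{lem:replay}).
\item The bound for programs (Theorem~\ref{thm:main}). Measured on the trace,
  it applies to any thread that returns during a finite prompt execution, even
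  if other threads are still running.
\end{itemize}
Beyond substitution and preservation, which we also prove, there are four
lemmas. We take only definitions from~\cite{MAH18}. We do not reprove the
results of that paper that the two bounds turn out not to need: progress,
well-formedness for arbitrary cost derivations, and the extension to fairness.

\section{Overview}

\paragraph{The difficulty.}
Suppose that $\kw{lo}\prec\kw{hi}$ and that a thread of priority $\kw{lo}$
runs the following code, written informally.
\begin{verbatim}
    c <- spawn[hi] { m1 };
    a <- spawn[hi] { m2; sync c };
    m3
\end{verbatim}
The sync is well-typed. Nevertheless, through $c$, it makes the end of $a$
depend on low-priority steps, namely those that led to the spawn of $c$. So
comparing priorities at each sync does not by itself keep such steps off the
critical path of $a$. They are harmless here because they were over before $a$
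began. In general a handle can reach $a$ through the results of many other
threads, and the proof has to cover every such route.

\paragraph{Histories.}
We give each thread a \emph{history}, a set of steps and thread names. A child
starts with a copy of its parent's history, and the parent then learns the
child's name. A sync merges in the history of its target. Let $B(c)$ and
$F(c)$ be the history of $c$ at birth and at the end. The invariant is that a
history containing the name $c$ includes $B(c)$. Therefore a sync on $c$
imports only $F(c)\setminus B(c)$.

\paragraph{Two uses of one set.}
By induction, the \emph{steps} in $F(c)\setminus B(c)$ have at least the
priority of $c$. This gives well-formedness. The \emph{names} in
$F(c)\setminus B(c)$ are the ones that the cost semantics adds to its
signature at a sync on $c$. This lets us replay the execution as a cost
derivation, one thread at a time.

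\section{The $\lambda^4$ calculus}

We restate the calculus of~\cite{MAH18}. A priority $\rho$ is a variable $\pi$
or a constant from a fixed partial order $(R,\preceq)$. A constraint $C$ is a
conjunction of inequalities $\rho\preceq\rho'$. The letters $a,b,c$ range over
thread names.
\[
\begin{array}{rcl}
\tau &::=& \kw{unit}\mid\kw{nat}\mid\tau\to\tau\mid\tau\times\tau\mid\tau+\tau
  \mid\tau\,\kw{thread}[\rho]\mid\tau\,\kw{cmd}[\rho]\mid\forall\pi{:}C.\tau\\
v &::=& x\mid\langle\rangle\mid\overline n\mid\lambda x.e\mid\langle v,v\rangle
  \mid\kw{l}\cdot v\mid\kw{r}\cdot v\mid\tid{a}\mid\cmd{\rho}{m}
  \mid\Lambda\pi{:}C.e\\
e &::=& v\mid\kw{let}\;x=e\;\kw{in}\;e\mid\kw{ifz}\;v\,\{e;x.e\}\mid v\,v
  \mid(v,v)\mid\kw{fst}\;v\mid\kw{snd}\;v\mid\kw{inl}\;v\mid\kw{inr}\;v\\
  &\mid& \kw{case}\;v\,\{x.e;y.e\}\mid\kw{output}\;v\mid\kw{input}\mid v[\rho]
  \mid\kw{fix}\;x{:}\tau\;\kw{is}\;e\\
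m &::=& x\leftarrow e;m\mid\spawn{\rho}{\tau}{m}\mid\sync e\mid\ret e
\end{array}
\]
Unfolding a fixed point can put a non-value where this grammar has $v$. We
admit such terms and type them by the same rules. Whether they can step will
not matter, since we never appeal to progress.

\subsection{Static Semantics}

A \emph{signature} $\Sigma$ is a finite set of entries $a\sim\tau@\rho$, at
most one for each name. The judgments are $\Gamma\vdash_\Sigma e:\tau$ for
expressions and $\Gamma\vdash_\Sigma m\div\tau@\rho$ for commands. Variables,
unit, numerals, $\kw{ifz}$, functions, pairs, sums, $\kw{let}$ and $\kw{fix}$
have their usual simple typing rules. The expression $\kw{input}$ has type
$\kw{nat}$, and $\kw{output}\;v$ has type $\kw{unit}$ when $v:\kw{nat}$. The
remaining rules follow, with $\Sigma$ left implicit.
\begin{gather*}
\frac{a\sim\tau@\rho\in\Sigma}{\Gamma\vdash\tid{a}:\tau\,\kw{thread}[\rho]}
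\qquad
\frac{\Gamma\vdash m\div\tau@\rho}
     {\Gamma\vdash\cmd{\rho}{m}:\tau\,\kw{cmd}[\rho]}
\qquad
\frac{\Gamma\vdash e:\tau}{\Gamma\vdash\ret e\div\tau@\rho}
\\[1ex]
\frac{\Gamma,\pi\;\kw{prio},C\vdash e:\tau}
     {\Gamma\vdash\Lambda\pi{:}C.e:\forall\pi{:}C.\tau}
\qquad
\frac{\Gamma\vdash v:\forall\pi{:}C.\tau\quad\Gamma\vdash[\rho/\pi]C}
     {\Gamma\vdash v[\rho]:[\rho/\pi]\tau}
\\[1ex]
\frac{\Gamma\vdash e:\tau\,\kw{cmd}[\rho]\quad
      \Gamma,x{:}\tau\vdash m\div\tau'@\rho}
     {\Gamma\vdash x\leftarrow e;m\div\tau'@\rho}
\\[1ex]
\frac{\Gamma\vdash m\div\tau@\rho'}
     {\Gamma\vdash\spawn{\rho'}{\tau}{m}\div\tau\,\kw{thread}[\rho']@\rho}
\qquad
\frac{\Gamma\vdash e:\tau\,\kw{thread}[\rho']\quad\Gamma\vdash\rho\preceq\rho'}
     {\Gamma\vdash\sync e\div\tau@\rho}
\end{gather*}
Entailment $\Gamma\vdash C$ is generated from the inequalities in $\Gamma$ and
in $R$ by reflexivity, transitivity and conjunction. In the empty context, an
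entailed inequality between constants therefore holds in $R$.

\begin{lemma}[Substitution]\label{lem:subst}
Let $J$ be a typing judgment under a signature without free priority variables.
\begin{enumerate}
\item If $x{:}\tau\vdash J$ and $\vdash e:\tau$ with $e$ closed, then
  $\vdash[e/x]J$.
\item If $\pi\;\kw{prio},C\vdash J$ and $\vdash[\rho/\pi]C$ with $\rho$ a
  constant, then $\vdash[\rho/\pi]J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rename bound variables apart, substitute throughout the derivation, and delete
the discharged hypotheses from every context. Each rule instance remains an
instance of the same rule, except for the leaves that look up $x$ or a
conjunct of $C$. (For instantiation, use
$[\rho/\pi][\rho'/\pi']=[[\rho/\pi]\rho'/\pi'][\rho/\pi]$.) Replace those
leaves by the given derivation for $e$ or for that conjunct, with its context
enlarged.
\end{proof}

\subsection{Dynamic Semantics}

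An expression steps, $e\mapsto e'$, by one of the contractions below, or by a
step of $e_1$ inside $\kw{let}\;x=e_1\;\kw{in}\;e_2$.
\[
\begin{array}{r@{\;\rhd\;}l@{\qquad}r@{\;\rhd\;}l}
\kw{let}\;x=v\;\kw{in}\;e & [v/x]e & (\lambda x.e)\,v & [v/x]e\\
\kw{ifz}\;\overline0\,\{e_1;x.e_2\} & e_1 &
\kw{ifz}\;\overline{n{+}1}\,\{e_1;x.e_2\} & [\overline n/x]e_2\\
\kw{fst}\,\langle v_1,v_2\rangle & v_1 & \kw{snd}\,\langle v_1,v_2\rangle & v_2\\
\kw{inl}\;v & \kw{l}\cdot v & \kw{inr}\;v & \kw{r}\cdot v\\
\kw{case}\;\kw{l}{\cdot}v\,\{x.e_1;y.e_2\} & [v/x]e_1 &
\kw{case}\;\kw{r}{\cdot}v\,\{x.e_1;y.e_2\} & [v/y]e_2\\
\kw{output}\;\overline n & \langle\rangle & \kw{input} & \overline n\\
(v_1,v_2) & \langle v_1,v_2\rangle & (\Lambda\pi{:}C.e)[\rho] & [\rho/\pi]e\\
\kw{fix}\;x{:}\tau\;\kw{is}\;e & [\kw{fix}\;x{:}\tau\;\kw{is}\;e/x]e
\end{array}
\]

A \emph{pool} $\mu$ maps finitely many names to commands. Each thread $b$ has
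a fixed priority $\rho_b$ and type $\tau_b$. It has \emph{returned} if its
command has the form $\ret v$. Let
$E::=[\,]\mid x\leftarrow\cmd{\rho}{E};m$. A thread with command $E[m]$ can
take three kinds of step.
\begin{description}
\item[Local.] It moves to $E[m']$ if $m\mapsto m'$. This relation steps the
  expression $e$ in $\ret e$, in $\sync e$ or in $x\leftarrow e;m_2$, and it
  also contains $(x\leftarrow\cmd{\rho}{\ret v};m_2)\mapsto[v/x]m_2$.
\item[Spawn.] If $m=\spawn{\rho}{\tau}{m'}$, it moves to $E[\ret\tid{c}]$. A
  fresh thread $c$ joins the pool, with command $m'$, $\rho_c=\rho$ and
  $\tau_c=\tau$.
\item[Sync.] If $m=\sync\tid{c}$ and $\mu(c)=\ret v$, it moves to $E[\ret v]$.
\end{description}
A command has at most one such decomposition $E[m]$. A thread is
\emph{runnable} if it can step. In a \emph{transition} $\mu\Rightarrow\mu'$,
some runnable threads take one step each. This is the parallel transition
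of~\cite{MAH18}, with name binders floated to the outside and each sync action
paired with the return action that it consumes.

A transition is \emph{prompt} on $P$ processors if at most $P$ threads step
and the following holds: whenever a runnable thread $b$ does not step, $P$
threads do, and none of them has priority $\prec\rho_b$. This condition is met
by the rule of~\cite{MAH18}, which repeatedly selects a maximal runnable
thread among those not yet selected.

\paragraph{Standing assumption.}
Fix a closed command $m_0$ with $\vdash_\emptyset m_0\div\tau_0@\rho_0$, and a
finite execution
\[
\mu_0\Rightarrow\mu_1\Rightarrow\dots\Rightarrow\mu_N ,
\]
where $\mu_0$ consists of one thread $a_0$ with command $m_0$, priority
$\rho_0$ and type $\tau_0$. Transition $j$ leads from $\mu_{j-1}$ to $\mu_j$.
The execution is \emph{complete} if all threads of $\mu_N$ have returned.
Since the signature is empty, $m_0$ contains no names. Names arise only from
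spawns, so every name that occurs in $\mu_j$ is a thread of $\mu_j$. Commands
stay closed, so every $\rho_b$ is a constant.

\begin{lemma}[Preservation]\label{lem:pres}
If $b$ syncs on $c$, then $\rho_b\preceq\rho_c$. If $b$ steps
$x\leftarrow\cmd{\rho}{\ret v};m_2$ to $[v/x]m_2$, then $\rho=\rho_b$.
\end{lemma}
\begin{proof}
Work under the one signature $\{c\sim\tau_c@\rho_c : c\in\dom\mu_N\}$. We show
$\vdash\mu_j(b)\div\tau_b@\rho_b$ for all $b\in\dom\mu_j$, by induction on
$j$. If $E[m]$ is typed at $\rho_b$, then inversion gives
$\vdash m\div\tau@\rho_b$ for some $\tau$, and $m$ can be replaced by any
command with this typing.
\begin{itemize}
\item \emph{Local.} Each contraction, and the step for
  $x\leftarrow\cmd{\rho}{\ret v};m_2$, selects or repackages subterms, yields
  a constant of the right type, or substitutes. Inversion and
  Lemma~\ref{lem:subst} show that the type is kept. In the last-named step,
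  inversion also gives $\rho=\rho_b$.
\item \emph{Spawn of $c$.} Inversion types the body at $\tau_c@\rho_c$ and
  gives $\tau=\tau_c\,\kw{thread}[\rho_c]$, which is the type of $\tid{c}$.
\item \emph{Sync on $c$.} Inversion gives $\tau=\tau_c$ and
  $\rho_b\preceq\rho_c$. The value returned by $c$ has type $\tau_c$ by the
  induction hypothesis.\qedhere
\end{itemize}
\end{proof}

\section{Cost Semantics}

We first bound response time in graphs. We then show that the execution is a
schedule of a well-formed graph, and finally that the cost semantics derives
this graph.

\subsection{A Cost Model for Prioritized Graphs}

A \emph{graph} consists of threads, each a sequence of vertices sharing the
thread's priority, together with \emph{spawn edges} $(u,c)$ and \emph{join
edges} $(c,u)$. Consecutive vertices of a thread are linked by an edge. A
spawn edge runs from $u$ to the first vertex of $c$, and a join edge runs from
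the last vertex of $c$ to $u$. As in~\cite{MAH18}, such an edge imposes no
dependence if $c$ is empty. Every vertex counts as its own ancestor and
descendant.

A \emph{schedule} on $P$ processors gives each vertex a positive integer
$\tm(u)$. Times increase along edges, and at most $P$ vertices share a time.
Let $\rel(u)$ be the latest time of a parent of $u$, or $0$ if $u$ has no
parent. The vertex $u$ is \emph{ready} at step $j$ if $\rel(u)<j\le\tm(u)$.
The schedule is \emph{prompt} if, whenever $u$ is ready at a step $j<\tm(u)$,
there are $P$ vertices of time $j$ and none has priority strictly below that
of $u$.

Let $a$ be a thread with first vertex $s$ and last vertex $t$. Its
\emph{response time} is $T(a)=\tm(t)-\rel(s)$. Its \emph{competitors} are the
vertices that are neither proper ancestors of $s$ nor proper descendants of
$t$. We write
\begin{itemize}
\item $W_a$ for the number of competitors whose priority is not
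  $\prec\rho_a$;\footnote{This is the definition given in words
  in~\cite{MAH18}. The formula displayed there has $\not\preceq$, a misprint:
  it would make the work zero in every program with a single priority.}
\item $S_a$ for the largest number of vertices on a path of competitors that
  ends at $t$.
\end{itemize}
For an empty thread, all three quantities are $0$.

\begin{definition}
A graph is \emph{well-formed} if, for each nonempty thread $a$ as above, every
ancestor of $t$ that is not an ancestor of $s$ has priority $\succeq\rho_a$.
\end{definition}

\begin{theorem}\label{thm:dag}
In a prompt schedule of a well-formed graph on $P$ processors, every thread
$a$ satisfies
\[
T(a)\;\le\;\frac{W_a+(P-1)S_a}{P}\;\le\;\frac{W_a}{P}+S_a .
\]
\end{theorem}
\begin{proof}
Assume that $a$ is nonempty, and let $I=(\rel(s),\tm(t)]$. Proper ancestors of
$s$ run before $I$ and proper descendants of $t$ run after it, so every vertex
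run during $I$ is a competitor.

Put $u_1=t$. While $\rel(u_i)>\rel(s)$, let $u_{i+1}$ be a parent of $u_i$ of
time $\rel(u_i)$. This gives a path $u_\ell,\dots,u_1$ that runs during $I$,
so $\ell\le S_a$. Each $u_i$ is an ancestor of $t$ and is not a proper
ancestor of $s$, so its priority is $\succeq\rho_a$.

The intervals $(\rel(u_i),\tm(u_i)]$ cover $I$, so some $u_i$ is ready at each
step of $I$. Exactly $\ell$ of these steps run a vertex of the path. At each
of the others, promptness forces $P$ vertices to run, none with priority
strictly below that of the ready $u_i$, and hence none with priority
$\prec\rho_a$. Thus $W_a\ge\ell+P\,(T(a)-\ell)$, and the bound follows.
\end{proof}

\subsection{Traces and Histories}\label{sec:trace}

The \emph{trace} $G$ of the execution has one vertex for each step of each
thread. The steps of $b$, in order, form thread $b$. A step $u$ that spawns
$c$ contributes the spawn edge $(u,c)$, and a step $u$ that syncs on $c$
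contributes the join edge $(c,u)$. Set $\tm(u)=j$ if $u$ belongs to transition
$j$. Times increase along edges, because a thread steps only after it is
spawned and is synced on only after it has returned.

\begin{lemma}[Readiness]\label{lem:ready}
A vertex $u$ of thread $b$ is ready at step $j$ if and only if $b$ is runnable
in $\mu_{j-1}$ and $u$ is its next step. Hence an execution whose transitions
are prompt is a prompt schedule of $G$.
\end{lemma}
\begin{proof}
Both conditions imply that $b\in\dom\mu_{j-1}$ and that $u$ is its next step,
so assume this. Then $\mu_{j-1}(b)$ is the command from which $u$ is taken,
and the thread or spawn parent of $u$, if any, has time less than $j$. If $u$
is not a sync, both conditions hold. If $u$ syncs on $c$, then $c$ is a thread
of $\mu_{j-1}$ that eventually returns. In this case both conditions say that
$c$ has no step of time $j$ or later.

So a ready vertex that is passed over belongs to a runnable thread that does
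not step, which gives the second claim.
\end{proof}

We now define the \emph{history} $H_j(b)$ of each $b\in\dom\mu_j$, a set of
vertices and names. Let $H_0(a_0)=\emptyset$. A thread that does not step
keeps its history. If $b$ takes the step $u$ in transition $j$, put
$H=H_{j-1}(b)\cup\{u\}$ and
\[
\begin{array}{ll}
H_j(b)=H & \text{if $u$ is local,}\\
H_j(b)=H\cup\{c\},\quad H_j(c)=H & \text{if $u$ spawns $c$,}\\
H_j(b)=H\cup H_{j-1}(c) & \text{if $u$ syncs on $c$.}
\end{array}
\]
We say that $u$ \emph{produces} these histories. Let $B(b)$ be the first
history of $b$, and let $F(b)=H_N(b)$. The history of a thread only grows, and
it is constant once the thread has returned. In the sync case, therefore,
$H_{j-1}(c)=F(c)$.

\begin{lemma}[Histories]\label{lem:hist}
For all $j$ and all $b\in\dom\mu_j$:
\begin{enumerate}
\item[(a)] every name occurring in $\mu_j(b)$ belongs to $H_j(b)$;
\item[(b)] if a name $c$ belongs to $H_j(b)$, then $B(c)\subseteq H_j(b)$;
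\item[(c)] every vertex of $H_j(b)\setminus B(b)$ has priority
  $\succeq\rho_b$;
\item[(d)] if $u$ produced $H_j(b)$, the vertices of $H_j(b)$ are exactly the
  ancestors of $u$.
\end{enumerate}
Moreover, if $b$ syncs on $c$ by the step $u$ in transition $j$, then
\begin{equation}\label{eq:sync}
H_j(b)=H_{j-1}(b)\cup\{u\}\cup\bigl(F(c)\setminus B(c)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
By induction on $j$, the case $j=0$ being trivial. Let $b$ take the step $u$
in transition $j$, and let $H$ be as above. The set $H$ satisfies (b) and (c)
and contains the names in the old command. Its vertices are $u$ and the
ancestors of the thread or spawn parent of $u$, if there is one.
\begin{itemize}
\item \emph{Local.} The command gains no name, and $u$ has no other parent.
\item \emph{Spawn of $c$.} Again $u$ has no other parent. The command of $c$
  is part of the old command, and (c) is vacuous for $c$. The command of $b$
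  gains only the name $c$. Its history gains $c$ too, and includes $B(c)=H$.
\item \emph{Sync on $c$.} The names in the received value lie in $F(c)$, which
  gives (a). Property (b) is preserved by unions. The name $c$ occurs in the
  old command, so $c\in H$, and therefore $B(c)\subseteq H$. This
  proves~\eqref{eq:sync}. The vertices of $F(c)\setminus B(c)$ have priority
  $\succeq\rho_c\succeq\rho_b$ by induction and Lemma~\ref{lem:pres}, which
  gives (c). For (d), if $c$ is nonempty then the vertices of $F(c)$ are the
  ancestors of the join parent of $u$. If $c$ is empty, there is no join
  parent and $F(c)\setminus B(c)=\emptyset$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:wf}
The trace $G$ is well-formed.
\end{corollary}
\begin{proof}
Let $a$ have first vertex $s$ and last vertex $t$. By (d), all ancestors of
$t$ lie in $F(a)$, and all vertices of $B(a)$ are ancestors of $s$. Apply (c).
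\end{proof}

\subsection{Cost Semantics for $\lambda^4$}

The judgment $e\downarrow v;\vec u$ evaluates an expression to a value and a
sequence of vertices.
\[
\frac{}{v\downarrow v;[\,]}
\qquad
\frac{e_1\downarrow v_1;\vec u_1\quad[v_1/x]e_2\downarrow v;\vec u_2}
     {\kw{let}\;x=e_1\;\kw{in}\;e_2\downarrow v;\vec u_1\cdot u\cdot\vec u_2}
\qquad
\frac{e\rhd e'\quad e\text{ not a }\kw{let}\quad e'\downarrow v;\vec u}
     {e\downarrow v;u\cdot\vec u}
\]
The third rule abbreviates the rules that~\cite{MAH18} lists separately for
each contraction.\footnote{The printed rule for $\kw{fix}$ substitutes an
unspecified $v$ for $x$. We substitute the fixed point itself, as the proof of
Lemma~8 in~\cite{MAH18} requires.}

A \emph{record} $\sigma$ maps names to pairs of a value and a signature. For
records and signatures, a comma denotes union. Let $\Theta$ range over pairs
$\sigma;\Sigma$. The judgment $\Theta;m\downarrow_b v;g;\Theta'$ evaluates $m$
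in thread $b$, at priority $\rho_b$, to a value and a graph. We write
$[\vec u]$ for the graph whose only thread is $b$, with vertices $\vec u$. The
associative operation $g_1\oplus g_2$ concatenates the two sequences for $b$
and takes the union of everything else.
\begin{gather*}
\frac{e\downarrow v;\vec u}{\Theta;\ret e\downarrow_b v;[\vec u];\Theta}
\;\rn{C-Ret}
\\[1ex]
\frac{e\downarrow\cmd{\rho_b}{m_1};\vec u\qquad
      \Theta;m_1\downarrow_b v_1;g_1;\Theta_1\qquad
      \Theta_1;[v_1/x]m_2\downarrow_b v;g_2;\Theta_2}
     {\Theta;(x\leftarrow e;m_2)\downarrow_b v;\;
      [\vec u]\oplus g_1\oplus[u]\oplus g_2;\;\Theta_2}
\;\rn{C-Bind}
\\[1ex]
\frac{\sigma;\Sigma;m\downarrow_c v;\;g;\;\sigma';\;\Sigma,\Sigma'}
     {\sigma;\Sigma;\spawn{\rho_c}{\tau_c}{m}\downarrow_b\tid{c};\;
      [u]\cup g\cup\{(u,c)\};\;\sigma',c\mapsto(v,\Sigma');\;
      \Sigma,c\sim\tau_c@\rho_c}
\;\rn{C-Spawn}
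\\[1ex]
\frac{e\downarrow\tid{c};\vec u\qquad c\in\dom\Sigma\qquad
      \sigma(c)=(v,\Sigma')}
     {\sigma;\Sigma;\sync e\downarrow_b v;\;
      [\vec u\cdot u]\cup\{(c,u)\};\;\sigma;\;\Sigma,\Sigma'}
\;\rn{C-Sync}
\end{gather*}
The vertex $u$ in each rule, and the name $c$ in \rn{C-Spawn}, must be fresh:
no other rule instance in the derivation introduces them.

The next lemma extends a derivation backwards by one step of one thread.

\begin{lemma}[Expansion]\label{lem:exp}
Suppose that $\Theta_1;E[m_1]\downarrow_b v;g;\Theta_2$ and that either
\begin{enumerate}
\item[(i)] $m\mapsto m_1$ is a local step $u$ of $b$ in the execution,
  $\Theta=\Theta_1$ and $h=[u]$; or
\item[(ii)] $m_1=\ret v_1$ and $\Theta;m\downarrow_b v_1;h;\Theta_1$.
\end{enumerate}
Then $\Theta;E[m]\downarrow_b v;h\oplus g;\Theta_2$, provided that the vertices
and threads introduced by $h$ are fresh for $g$.
\end{lemma}
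\begin{proof}
By induction on $E$. If $E=x\leftarrow\cmd{\rho}{E'};m_2$, the derivation ends
in \rn{C-Bind} with $\vec u$ empty. Apply the induction hypothesis to its
second premise. Now let $E=[\,]$.

In case (ii), \rn{C-Ret} forces $v=v_1$, $g$ empty and $\Theta_2=\Theta_1$, so
the conclusion is the hypothesis.

In case (i), first note that $e\mapsto e'$ and $e'\downarrow v';\vec u$ imply
$e\downarrow v';u\cdot\vec u$. For a contraction this is an instance of the
second or third expression rule. For a step inside a $\kw{let}$, invert the
second rule and use induction on the step. In \rn{C-Ret}, \rn{C-Bind} and
\rn{C-Sync} the vertices of $e$ come first, so this settles the local steps
that step an expression. The remaining one takes
$x\leftarrow\cmd{\rho}{\ret v'};m_2$ to $[v'/x]m_2$. Here $\rho=\rho_b$ by
Lemma~\ref{lem:pres}, and \rn{C-Bind} applies with $\vec u$ and $g_1$ empty.
\end{proof}

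Suppose now that the execution is complete, and let $v_c$ be the value that
$c$ returns. Histories supply the signatures and records of a derivation. For
a set $X$ of vertices and names, and a set $D$ of names, put
\[
\Sigma(X)=\{c\sim\tau_c@\rho_c : c\in\nm(X)\},\qquad
\sigma(D)=\{c\mapsto(v_c,\Sigma(F(c)\setminus B(c))) : c\in D\}.
\]
Call $D$ \emph{closed} if $\nm(F(c))\subseteq D$ for every $c\in D$. Let
$G_j(b)$ be the part of $G$ that $b$ has yet to generate after transition $j$.
It consists of the later vertices of $b$, the threads that these spawn
directly or indirectly, and the spawn and join edges contributed by all of
those vertices.

\begin{lemma}[Replay]\label{lem:replay}
Let the execution be complete, let $b\in\dom\mu_j$, and let
$D\supseteq\nm(H_j(b))$ be closed. Then there is a closed
$D'\supseteq D\cup\nm(F(b))$ such that
\[
\sigma(D);\,\Sigma(H_j(b));\,\mu_j(b)\;\downarrow_b\;
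v_b;\,G_j(b);\,\sigma(D');\,\Sigma(F(b)).
\]
\end{lemma}
\begin{proof}
By downward induction on $j$. For $j=N$, use \rn{C-Ret} with $D'=D$. Assume
the claim for $j$, and take $b\in\dom\mu_{j-1}$ and a closed
$D\supseteq\nm(H_{j-1}(b))$. If $b$ does not step in transition $j$, nothing
changes. Otherwise let $u$ be its step.
\begin{itemize}
\item \emph{Local.} The history gains no name, and
  $G_{j-1}(b)=[u]\oplus G_j(b)$. Use the induction hypothesis and
  Lemma~\ref{lem:exp}(i).

\item \emph{Sync on $c$.} By Lemma~\ref{lem:hist}(a), $c\in H_{j-1}(b)$, so
  $c$ is in both the signature and the record. Thus \rn{C-Sync} evaluates
  $\sync\tid{c}$ to $v_c$ with graph $h=[u]\cup\{(c,u)\}$.
  By~\eqref{eq:sync}, its output signature is $\Sigma(H_j(b))$. Since $D$ is
  closed and contains $c$, it includes $\nm(H_j(b))$. Use the induction
  hypothesis for $b$ and $D$, and then Lemma~\ref{lem:exp}(ii).

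\item \emph{Spawn of $c$.} The history $H_j(c)=B(c)$ has the same names as
  $H_{j-1}(b)$. The induction hypothesis for $c$ and $D$ therefore gives the
  premise of \rn{C-Spawn}, with $\Sigma'=\Sigma(F(c)\setminus B(c))$ and
  $\sigma'=\sigma(D_1)$ for some closed $D_1\supseteq D\cup\nm(F(c))$. The
  conclusion has graph $h=[u]\cup G_j(c)\cup\{(u,c)\}$ and output
  $\sigma(D_1\cup\{c\});\Sigma(H_j(b))$. The set $D_1\cup\{c\}$ is closed and
  includes $\nm(H_j(b))$. Use the induction hypothesis for $b$ and this set,
  and then Lemma~\ref{lem:exp}(ii).
\end{itemize}
In the last two cases $G_{j-1}(b)=h\oplus G_j(b)$, as required. Freshness
holds throughout, because distinct rule instances introduce distinct steps and
threads of the execution.
\end{proof}

\subsection{Response Time Bound for Operational Semantics}

Suppose that a thread $a$ takes a step and has returned in $\mu_N$. Its
\emph{response time in the execution} counts the transitions from the first
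one for which it is runnable to the one in which it returns, inclusive. By
Lemma~\ref{lem:ready}, this is $T(a)$ in the trace. A thread that is created
already returned has response time $0$.

\begin{theorem}\label{thm:main}
Let $m_0$ be closed with $\vdash_\emptyset m_0\div\tau_0@\rho_0$. Consider a
finite execution that starts from a single thread $a_0$ running $m_0$ at
priority $\rho_0$, and whose transitions are prompt on $P$ processors. Let $G$
be its trace.
\begin{enumerate}
\item Every thread $a$ that has returned at the end has response time
  \[
  T(a)\;\le\;\frac{W_a+(P-1)S_a}{P}\;\le\;\frac{W_a}{P}+S_a ,
  \]
  where $W_a$ and $S_a$ are computed in $G$.
\item If all threads have returned, then
  $\emptyset;\emptyset;m_0\downarrow_{a_0}v;G;\sigma;\Sigma$ for some $v$,
  $\sigma$ and $\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
The execution is a prompt schedule of $G$ by Lemma~\ref{lem:ready}, and $G$ is
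well-formed by Corollary~\ref{cor:wf}. Theorem~\ref{thm:dag} gives part~1.
Part~2 is Lemma~\ref{lem:replay} with $j=0$, $b=a_0$ and $D=\emptyset$, since
$G_0(a_0)=G$.
\end{proof}

Theorem~5 of~\cite{MAH18} is the case $a=a_0$ of a complete execution. That
theorem assumes that the final pool has an empty cost graph. This means that
all threads have returned, because any command not of the form $\ret v$
generates a vertex. It bounds the number of transitions for which $a_0$ is
active. Since $m_0$ contains no names, the first step of $a_0$ is not a sync,
so this number is $T(a_0)$. Finally, it is printed as a bound on an
expectation $E[T]$, whereas the bound above holds for each execution.

\section{Related Work}

\paragraph{Responsive parallelism.}
Prompt schedules were introduced for two priorities in~\cite{MAH17}. The
calculus, the cost semantics, well-formedness and the two bounds are
from~\cite{MAH18}. Extensions cover fairness~\cite{MWA19}, mutable
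state~\cite{MSG20}, mutexes and condition variables~\cite{MSK23}, and dynamic
and first-class priorities~\cite{LDM26}. Our proof does not address them. In
particular, Lemma~\ref{lem:hist}(a) relies on names travelling only through
spawns and syncs, which fails with shared state.

The closest earlier argument is that of Muller et al.~\cite{MSG20}. The idea
of generating the graph from the execution appears there, and it is also used
in~\cite{MSK23} and, for fork-join programs, in~\cite{MWT26}. When the graph
is defined in this way there is no evaluation semantics to match, and our
proof is finished at the end of Section~\ref{sec:trace}. To our knowledge, the
well-formedness proof of~\cite{MSG20} still goes through strong
well-formedness and compatibility. For $\lambda^4$, Lemma~\ref{lem:hist}
replaces both.

\paragraph{Scheduling bounds.}
Bounds in terms of work and span go back to Graham~\cite{Gra66},
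Brent~\cite{Bre74}, and Eager, Zahorjan and Lazowska~\cite{EZL89}. The proof
of Theorem~\ref{thm:dag} is Graham's chain of last-finishing predecessors,
restricted to the lifetime of one thread. The factor $(P-1)/P$ is also his,
and it appears for prompt schedules in~\cite[Theorem~2.3]{MSG20}. We claim no
novelty for it.

\paragraph{Causality and knowledge.}
The vertices of our histories are the causal histories of distributed
computing~\cite{Lam78,SM94}. Their names evolve like the knowledge sets of
Cogumbreiro et al.~\cite{CSM17}, who use such sets to avoid deadlock with
futures, and like the signatures of~\cite{MAH18}. The observation that a
thread can sync only on threads that it knows about is already central
to~\cite{MAH18}, where compatibility expresses it. Our contribution is to keep
names and vertices in one set and to state the invariant as the inclusion in
Lemma~\ref{lem:hist}(b). In this form it is preserved by unions, and it yields
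equation~\eqref{eq:sync}, from which both well-formedness and replay follow.

\paragraph{Operational techniques.}
Lemmas~\ref{lem:subst} and~\ref{lem:pres} follow the usual syntactic
method~\cite{WF94}. Lemma~\ref{lem:exp} is the familiar fact that evaluation
is closed under converse reduction. It corresponds to the first two parts of
Lemma~8 in~\cite{MAH18}, but we need it only within a single thread, where no
pool has to be evaluated.

\section{Conclusion}

We have given a short proof of the response-time bound for prompt executions
of well-typed $\lambda^4$ programs, with respect to the original cost
semantics. The proof turns on one fact about handles: a sync imports only what
its target did or learned after it was born. The steps so imported have high
priority, and the names so imported are those that the cost semantics records.

\end{document}
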